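# Non-Negative Wavelet Bases in Sobolev Spaces and the Size of Their Supports

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wavelet discretizations of pointwise bound constraints switch between two bases: a single-scale basis, which is non-negative, and a multiscale basis, which is stable in Sobolev norms but oscillates. We determine how far the two properties can be combined in the dyadic tensor-product spline spaces of order $m$ on $\mathbb R^d$. Although $L^2$ has no non-negative Riesz basis, $H^s(\mathbb R^d)$ has a Riesz basis of non-negative, compactly supported spline wavelets for every $0<s<m-1/2$. As $s\to0$, the smallest possible support size of the $2^d-1$ mother wavelets is $(\Gamma s\ln 4)^{-1/(2s)}$, up to factors polynomial in $1/s$. Here $\Gamma=\Gamma(m,d)$ is the value of a finite-dimensional extremal problem. If the basis functions may depend on their position, the smallest support size, measured in mesh widths, is of exact order $s^{-1/d}$. Neither lower bound involves the Riesz constants. We also give explicit non-negative bases with short supports for $H^{1/4}(0,1)$ and for $H^1(\mathbb R^d)$.

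Keywords: Wavelets, Non-Negative Riesz Bases, Bound Constraints, Sobolev Spaces, Hierarchical Bases
AMS MSC: 42C40, 46B15, 46E35, 41A15, 65T60

## 1 Introduction

Pointwise inequalities are easiest to handle in a basis of non-negative functions, whereas Sobolev norms are easiest to handle in a wavelet basis. Dahlke and Surowiec [6] therefore use both. They impose bounds on the coefficients of piecewise constant or piecewise linear B-splines, and they pass to wavelet coefficients to exploit a norm equivalence, for instance in $H^{1/4}(0,1)$. Their reason for keeping the bases apart is that wavelets change sign. In this paper we ask whether the norm equivalence really requires sign changes, and what it costs to remove them.

In $L^2$ the sign changes are unavoidable, since there is no non-negative Riesz basis; see [14], and [12] for a short proof and the history. Non-negative Schauder bases of $L^2$ do exist [8, 9], but they are conditional. For positive smoothness, the B-splines of all scales form a non-negative frame [10, 13], which is redundant. The classical non-negative multiscale *basis* is the hierarchical basis [17]. It is stable only for $d/2<s<3/2$, which excludes $H^{1/4}(0,1)$ as well as $H^1$ in dimensions $d\ge2$. The usual remedies make the basis functions oscillate [1, 15, 16]. The general stability criteria in [7, 10, 11] do not demand vanishing moments. However, we know of no earlier non-negative wavelet Riesz basis with $s\le d/2$, and of no lower bound for its supports.

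We work with the dyadic tensor-product splines of order $m$ on $\mathbb R^d$; the spaces used in [6] have $m=1$ and $m=2$. The basis functions of scale $j$ are splines on the mesh of width $2^{-j-1}$, each supported in a cube of side $L2^{-j}$. We show that non-negative Riesz bases of $H^s(\mathbb R^d)$ of this kind exist throughout the range $0<s<m-1/2$, and we determine how large $L$ must be.

If the shape of the basis functions may vary with their position, the optimal value $L_{\rm ms}(s)$ satisfies

$$c\,s^{-1/d}\le L_{\rm ms}(s)\le C\,s^{-1/d}. \tag{1.1}$$

If they have to be the dyadic dilates and integer translates of $2^d-1$ mother wavelets, the optimal value $L_{\rm wav}(s)$ is far larger. For small $s$ we prove

$$c\,s\,\Lambda(s)\le L_{\rm wav}(s)\le C\,\frac{\ln(1/s)}{s}\,\Lambda(s),\qquad \Lambda(s):=(\Gamma s\ln4)^{-1/(2s)}. \tag{1.2}$$

The constant $\Gamma$ is defined in (4.1). It equals $2^d-1$ for $m=1$ and $(4/3)^d-1$ for $m=2$. The lower bounds hold however large the Riesz constants are.

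In a non-negative basis, raising any multiscale coefficient preserves a lower pointwise bound. The feasible set does not become a box in these coordinates, so single-scale coefficients are still needed to test feasibility.

Section 2 collects notation and two standard stability lemmas. We prove (1.1) in Section 3 and (1.2) in Section 4. Section 5 contains two explicit bases with short supports, and Section 6 lists some open questions.

## 2 Notation and Preliminary Results

The integers $m,d\ge1$ are fixed. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $m$ and $d$. The constants in $\lesssim$ and $\eqsim$ may also depend on $s$ and on the basis under consideration. We write $\|\cdot\|$ for the $L^2$-norm and $|\cdot|$ for the Euclidean or $\ell^2$-norm.

### 2.1 Splines and Prewavelets

Let $\varphi$ be the tensor-product cardinal B-spline of order $m$, supported in $[0,m]^d$. It is non-negative, and its integer translates sum to one. For any function $f$ we put $f_{j,k}:=2^{jd/2}f(2^j\cdot-k)$. Let $V_j$ be the closed span of $\{\varphi_{j,k}\}_{k\in\mathbb Z^d}$ in $L^2(\mathbb R^d)$, let $P_j$ be the orthogonal projection onto $V_j$, and let $D_j:=P_{j+1}-P_j$. Since the elements of $V_j$ are piecewise polynomials,

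$$\|v\|_{L^\infty(I)}\le C2^{jd/2}\|v\|_{L^2(I)} \tag{2.1}$$

for $v\in V_j$ and every dyadic cube $I$ of side at least $2^{-j}$.

Put $r:=2^d-1$. Tensor products of the functions of Chui and Wang [2] give real prewavelets $\eta^1,\dots,\eta^r$, supported in $[0,2m-1]^d$, whose integer translates form a Riesz basis of $V_1\ominus V_0$. The dual basis in this space consists of the translates of exponentially decaying functions $\tilde\eta^1,\dots,\tilde\eta^r$.

From now on, $0<s<m-1/2$. In this range $\bigcup_jV_j$ is dense in $H^s=H^s(\mathbb R^d)$, and

$$\|u\|_{H^s}^2\eqsim\|P_0u\|^2+\sum_{j\ge0}4^{js}\|D_ju\|^2, \tag{2.2}$$

see, e.g., [3, 13]. If $w_j\in V_{j+1}$, then $\|D_i\sum_jw_j\|\le\sum_{j\ge i}\|w_j\|$. Hence (2.2) and Young's inequality give

$$\Big\|\sum_{j\ge0}w_j\Big\|_{H^s}^2\lesssim\sum_{j\ge0}4^{js}\|w_j\|^2. \tag{2.3}$$

### 2.2 Stable Multiscale Systems

**Definition 1.** A *multiscale system of width $L$* is a family $\Psi=\{\psi_{j,\nu}\mid j\ge0,\ \nu\in\nabla_j\}$ of real functions with the following properties for every $j$:

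1. Each $\psi_{j,\nu}$ belongs to $V_{j+1}$ and is supported in an axis-parallel cube of side $L2^{-j}$.
2. Together with $V_j$, the functions $\psi_{j,\nu}$ span a dense subspace of $V_{j+1}$.

We call $\Psi$ a *wavelet system* if it consists of the functions $\psi^e_{j,k}$, $1\le e\le r$, $k\in\mathbb Z^d$, for some $\psi^1,\dots,\psi^r\in V_1$. We call $\Psi$ *$s$-stable* if $\{\varphi_{0,k}\}\cup\{2^{-js}\psi_{j,\nu}\}$ is a Riesz basis of $H^s$.

The infimum of the widths of all $s$-stable multiscale systems of non-negative functions is denoted by $L_{\rm ms}(s)$. The corresponding infimum over wavelet systems is $L_{\rm wav}(s)$.

Every width is at least $1/2$. The next two lemmas are versions of known criteria [7, 11]; we include the short proofs.

**Lemma 2.** Let $\Psi$ be $s$-stable. Then there are real $g_n\in V_n$ such that $g_0\ne0$, $P_ng_{n+1}=g_n$, and $g_n\perp\psi_{j,\nu}$ for $j<n$. The differences $\Delta_i:=g_{i+1}-g_i$ satisfy

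$$\sum_{i\ge0}4^{-is}\|\Delta_i\|^2\le(4^s-1)\sum_{n\ge0}4^{-ns}\|g_n\|^2<\infty. \tag{2.4}$$

*Proof.* Let $\lambda$ be the coefficient functional of $\varphi_{0,0}$, and let $g_n\in V_n$ represent $\lambda|_{V_n}$ in the $L^2$ inner product. Only (2.4) needs proof. For $u=\sum_{i<n}4^{-is}\Delta_i$, (2.2) gives

$$\lambda(u)=\sum_{i<n}4^{-is}\|\Delta_i\|^2\eqsim\|u\|_{H^s}^2.$$

Since $\lambda$ is bounded on $H^s$, the first series in (2.4) converges. Moreover, $\|g_n\|^2=\|g_0\|^2+\sum_{i<n}\|\Delta_i\|^2$, so that

$$(4^s-1)\sum_n4^{-ns}\|g_n\|^2=4^s\|g_0\|^2+\sum_i4^{-is}\|\Delta_i\|^2.\qquad\square$$

Suppose now that $\{\varphi_{j,k}\}_k\cup\{\psi_{j,\nu}\}_\nu$ is an $L^2$-Riesz basis of $V_{j+1}$, with bounds independent of $j$. We then call $\Psi$ *admissible*. Let $W_j$ be the closed span of $\{\psi_{j,\nu}\}_\nu$. For $j\le n$, let $Q_{j,n}:V_n\to V_j$ be the projection along $W_j+\dots+W_{n-1}$. Its norm is always taken in $L^2$.

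**Lemma 3.** If $\Psi$ is admissible and $\|Q_{j,n}\|^2\lesssim\rho^{\,n-j}$ for some $\rho<4^s$, then $\Psi$ is $s$-stable.

*Proof.* Write $u\in V_n$ as $u=u_0+\sum_{j<n}w_j$ with $u_0\in V_0$ and $w_j\in W_j$. Then

$$u_0=P_0u+\sum_iQ_{0,i+1}D_iu,\qquad w_j=\sum_{i\ge j}(Q_{j+1,i+1}-Q_{j,i+1})D_iu.$$

Therefore $2^{js}\|w_j\|\lesssim\sum_{i\ge j}(\sqrt\rho\,2^{-s})^{i-j}2^{is}\|D_iu\|$, and a similar bound holds for $u_0-P_0u$. Young's inequality and (2.2) yield $\|u_0\|^2+\sum_j4^{js}\|w_j\|^2\lesssim\|u\|_{H^s}^2$. The reverse estimate is (2.3). Admissibility and the density of $\bigcup_nV_n$ complete the proof. $\square$

## 3 Non-Negative Multiscale Bases

A function that is orthogonal to a non-negative basis function cannot have a strict sign on its support. The functions $g_n$ of Lemma 2 must therefore acquire new oscillations at every scale. The first result measures this effect.

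**Lemma 4.** Every non-negative $s$-stable multiscale system of width $L$ satisfies $sL^{d+2s}\ge c$.

*Proof.* Any cube of side $2m2^{-n}$ contains the support of some $\eta^1_{n,k}$. This function is orthogonal to $V_n$, so by Definition 1 it is not orthogonal to all $\psi_{n,\nu}$. Consequently, any cube of side $(2m+2L)2^{-n}$ contains the support of some $\psi_{n,\nu}\ne0$.

By Markov's inequality there is an integer $q_0=q_0(m,d)$ with the following property. If $I$ is a dyadic cube of side $2^{-k}$ and $v\in V_k$, then $|v|\ge\frac12\|v\|_{L^\infty(I)}$ on some subcube of side $2^{-k-q_0}$. Let $q$ be the least integer with $2^{q-q_0}\ge2m+2L$. Then $2^q\le CL$.

Take $g_n$ and $\Delta_i$ from Lemma 2. Fix a dyadic cube $I$ of side $2^{-k}$, and put $n:=k+q$. The subcube belonging to $v=g_k$ contains the support of some $\psi_{n,\nu}$. Let $\psi$ be its multiple with integral one. Since $\psi\ge0$, $g_k$ does not change sign on the subcube, and $\langle g_{n+1},\psi\rangle=0$, we obtain

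$$\tfrac12\,2^{kd/2}\|g_k\|_{L^2(I)}\le|\langle g_k,\psi\rangle|=\Big|\sum_{i=k}^{n}\langle\Delta_i,\psi\rangle\Big|\le C\sum_{i=k}^{n}2^{id/2}\|\Delta_i\|_{L^2(I)}.$$

The last step uses (2.1). We apply the Cauchy–Schwarz inequality and sum over $I$ to get

$$\|g_k\|^2\le CL^d\sum_{i=k}^{k+q}2^{-(k+q-i)d/2}\|\Delta_i\|^2.$$

In this sum, $4^{-ks}\le CL^{2s}4^{-is}$. Multiplying by $4^{-ks}$, summing over $k\ge0$, and using (2.4), we find

$$\sum_k4^{-ks}\|g_k\|^2\le CL^{d+2s}\sum_i4^{-is}\|\Delta_i\|^2\le CL^{d+2s}(4^s-1)\sum_k4^{-ks}\|g_k\|^2.$$

The series on the left is positive and finite, and $4^s-1\le Cs$. $\square$

For the converse, we first make a sparse set of prewavelets non-negative by adding coarse functions. This is a lifting step in the sense of [1, 15]. Multiples of the lifted functions then remove the negative parts of all the others.

**Lemma 5.** There is a non-negative $s$-stable multiscale system of width at most $Cs^{-1/d}$.

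*Proof.* Fix a compactly supported $\chi\in V_0$ with $\eta^1+\chi\ge0$. For an integer $q$ to be chosen, let

$$Z:=2^q\mathbb Z^d+(q,0,\dots,0).$$

By (2.2), $\{\varphi_{0,k}\}\cup\{2^{-ns}\eta^e_{n,k}\}$ is a Riesz basis of $H^s$. We call the indices with $e=1$ and $k\in Z$ *marked*, and we replace each marked $\eta^1_{n,z}$ by $(\eta^1+\chi)_{n,z}$.

In coordinates, this replacement is a matrix $\mathrm{Id}+E$. By (2.3), $E$ is bounded on $\ell^2$, and only its marked columns are non-zero. The matrix $\mathrm{Id}+E$ is thus block triangular. It is invertible if the compression $E_0$ of $E$ to the marked indices has norm less than one.

We estimate the adjoint of $E_0$. Given $y=(y_i)_{i\ge0}$ with $y_i\in\ell^2(Z)$, put $h_i:=\sum_{z\in Z}y_{i,z}\tilde\eta^1_{i,z}$. Then $h_i\in V_{i+1}\ominus V_i$ and $\|h_i\|\le C|y_i|$. Since $\chi_{n,z}\in V_n$,

$$(E_0^*y)_n=A_n\sum_{i<n}2^{(i-n)s}h_i,\qquad\text{where }A_nh:=(\langle h,\chi_{n,z}\rangle)_{z\in Z}.$$

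Let $n-q\le i\le n$. Each dyadic cube of side $2^{-i}$ meets at most $C$ of the supports of the $\chi_{n,z}$, and each support meets at most $C$ such cubes. Since $\|\chi_{n,z}\|_{L^1}\le C2^{-nd/2}$, (2.1) gives

$$|A_nh|\le C2^{-(n-i)d/2}\|h\|,\qquad h\in V_i. \tag{3.1}$$

Consider first the terms with $i<n-q$. They are mutually orthogonal and belong to $V_{n-q}$. By (3.1), the squared norm of their contribution to $E_0^*y$ is at most

$$C2^{-qd}\sum_n\sum_{i<n}4^{(i-n)s}|y_i|^2\le C2^{-qd}s^{-1}|y|^2.$$

For $1\le p\le q$, the terms with $i=n-p$ contribute a vector of norm at most $\alpha_p(q)|y|$. Here $\alpha_p(q)$ is the norm of the matrix $(\langle\chi_{p,z},\tilde\eta^1_{0,z'}\rangle)_{z,z'\in Z}$, and $\alpha_p(q)\le C2^{-pd/2}$ by (3.1). For fixed $p$, the entries decay exponentially in $|z-2^pz'|$, uniformly in $q$. Furthermore,

$$z-2^pz'\in2^q\mathbb Z^d-((2^p-1)q,0,\dots,0),$$

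so $|z-2^pz'|\ge q$ for large $q$. Schur's test shows that $\alpha_p(q)\to0$ as $q\to\infty$. By dominated convergence, $\sum_{p\le q}\alpha_p(q)\to0$, and this sum does not depend on $s$. We can therefore choose $q$ such that $\|E_0\|<1$ and $2^q\le Cs^{-1/d}$.

Next, let $\vartheta$ be a finite sum of translates of $\varphi$ that equals one on $[0,2^q+2m]^d$ and is supported in a cube of side $C2^q$. Put

$$\zeta:=\eta^1+\chi+\varepsilon\vartheta\ge\varepsilon\vartheta.$$

By (2.3), using $\zeta_{n,z}$ at the marked indices is an arbitrarily small perturbation of the synthesis operator as $\varepsilon\to0$. We fix $\varepsilon>0$ so small that the Riesz basis property persists.

Finally, for $k\in\mathbb Z^d$ let $z(k)\in Z$ be determined by $k-z(k)\in[0,2^q)^d$. We replace every unmarked $\eta^e_{n,k}$ by

$$\eta^e_{n,k}+M\zeta_{n,z(k)}\ge0,\qquad M:=\varepsilon^{-1}\max_e\|\eta^e\|_{L^\infty}.$$

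This change of basis has the form $\mathrm{Id}+E'$ with $E'$ bounded and $(E')^2=0$, so it is invertible. All basis functions are now non-negative, and the width is at most $C2^q$. None of the replacements changes the span of the functions of scale $n$ modulo $V_n$, so the second condition of Definition 1 holds. $\square$

This gives the first main result.

**Theorem 6.** For $0<s<m-1/2$ we have $c\,s^{-1/d}\le L_{\rm ms}(s)\le C\,s^{-1/d}$.

*Proof.* Combine Lemmas 4 and 5, and note that $s^{-1/(d+2s)}\ge c\,s^{-1/d}$ in this range. $\square$

## 4 Non-Negative Wavelet Bases

The construction in Lemma 5 lifts only a small fraction of the prewavelets. A wavelet system has to treat all positions alike, so a different argument is needed.

Let $\Pi$ be the $2^d$-dimensional space of all functions $\sum_kc_k\varphi(2\cdot-k)$ with real, $2\mathbb Z^d$-periodic coefficients. We equip it with the inner product of $L^2((0,1)^d)$ and define

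$$\Gamma:=\max\Big\{\int_{(0,1)^d}(v-1)^2\,dx\ \Big|\ v\in\Pi,\ v\ge0,\ \int_{(0,1)^d}v\,dx=1\Big\}>0. \tag{4.1}$$

For $m\le2$, a spline is non-negative exactly when its coefficients are. The maximum is then attained at a normalized periodized B-spline. This gives $\Gamma=2^d-1$ for $m=1$ and $\Gamma=(4/3)^d-1$ for $m=2$.

### 4.1 A Comparison Principle

We use the transfer operator technique, cf. [4, 11]. Let $\hat f(\xi):=\int f(x)e^{-ix\cdot\xi}dx$, and represent points of $\mathbb T^d:=\mathbb R^d/2\pi\mathbb Z^d$ in $[-\pi,\pi]^d$. The function $\Phi:=\sum_k|\hat\varphi(\cdot+2\pi k)|^2$ is a positive trigonometric polynomial with $\Phi(0)=1$. The orthonormal generator $\phi$ is given by $\hat\phi=\hat\varphi/\sqrt\Phi$.

Every $f\in V_1$ satisfies $\hat f(2\omega)=\beta_f(\omega)\hat\phi(\omega)$ with a function $\beta_f$ on $\mathbb T^d$. We define its *fiber* by

$$\mathbf F_f(\xi):=(\beta_f(\omega))_{\omega\in\mathbb T^d,\ 2\omega=\xi}\in\mathbb C^{2^d}.$$

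The mean of $|\mathbf F_f|^2$ over $\mathbb T^d$ is $\|f\|^2$. For small $\xi$ we label the entries by $\omega=\xi/2+\pi e$, $e\in\{0,1\}^d$, with $e=0$ first.

The function $a:=\beta_\phi$ is smooth. The fiber $\mathbf a:=\mathbf F_\phi$ is a unit vector, and $\mathbf a(0)=(1,0,\dots,0)$. The vectors $\mathbf F_{\eta^e}(\xi)$ form a basis of $\mathbf a(\xi)^\perp$.

If $f\in V_1$ is real and compactly supported, its periodization $f^\circ:=\sum_kf(\cdot-k)$ belongs to $\Pi$ and has Fourier coefficients $\hat f(2\pi k)$. For two such functions, Parseval's identity gives

$$\int_{(0,1)^d}f^\circ h^\circ\,dx=\langle\mathbf F_f(0),\mathbf F_h(0)\rangle. \tag{4.2}$$

By the Gramian criterion for shift-invariant systems, a wavelet system is admissible exactly when $\mathbf a(\xi),\mathbf F_{\psi^1}(\xi),\dots,\mathbf F_{\psi^r}(\xi)$ are linearly independent for every $\xi$. In that case there is a unique continuous function $\tilde a$ on $\mathbb T^d$ whose fibers $\tilde{\mathbf a}(\xi):=(\tilde a(\omega))_{2\omega=\xi}$ satisfy

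$$\langle\mathbf a,\tilde{\mathbf a}\rangle=1,\qquad\langle\mathbf F_{\psi^e},\tilde{\mathbf a}\rangle=0\quad(1\le e\le r). \tag{4.3}$$

We introduce the positive operators

$$Tf(\xi):=\sum_{2\omega=\xi}|\tilde a(\omega)|^2f(\omega),\qquad Sf(\xi):=\sum_{2\omega=\xi}|a(\omega)|^2f(\omega).$$

By a *weight* we mean a function on $\mathbb T^d$ that is bounded above and below by positive numbers.

**Lemma 7.** Let $\Psi$ be a wavelet system.

1. If $\Psi$ is $s$-stable, then it is admissible, and no weight $f$ satisfies $Tf\ge4^sf$ everywhere.
2. If $\Psi$ is admissible and $Tf\le\rho f$ for some weight $f$ and some $\rho<4^s$, then $\Psi$ is $s$-stable.

*Proof.* The $H^s$- and $L^2$-norms are equivalent on $V_1$. If $\Psi$ is $s$-stable, the translates of $\varphi,\psi^1,\dots,\psi^r$ therefore form an $L^2$-Riesz sequence. Their continuous Gramian is then positive definite everywhere, so $\Psi$ is admissible.

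Now let $\Psi$ be admissible. Represent $v\in V_n$ by $\hat v(2^n\omega)=\beta(\omega)\hat\phi(\omega)$. Then $\|v\|^2$ is the mean over $\xi$ of $\sum_{2^n\omega=\xi}|\beta(\omega)|^2$. By (4.3) and iteration,

$$\widehat{Q_{0,n}v}(\xi)=\hat\phi(\xi)\sum_{2^n\omega=\xi}\beta(\omega)\prod_{i=0}^{n-1}\overline{\tilde a(2^i\omega)}.$$

Thus $Q_{0,n}Q_{0,n}^*$ is the Fourier multiplier on $V_0$ with symbol $T^n1$.

If $Tf\le\rho f$, then $T^n1\lesssim\rho^n$. By dilation, $\|Q_{j,n}\|^2\lesssim\rho^{n-j}$, and Lemma 3 gives the second assertion. If $Tf\ge4^sf$, then $T^n1\gtrsim4^{ns}$. The functions of Lemma 2 satisfy $g_n=Q_{0,n}^*g_0$, so $\|g_n\|^2\gtrsim4^{ns}$. This contradicts (2.4). $\square$

Our weights are built from averages of truncated powers. For $\kappa\ge0$ on $\mathbb R^d$, put

$$[\kappa](\xi):=\sum_{k\in\mathbb Z^d}|\hat\phi(\xi+2\pi k)|^2\kappa(\xi+2\pi k).$$

Orthonormality and the relation $\hat\phi(2\omega)=a(\omega)\hat\phi(\omega)$ give

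$$[1]=1,\qquad S[\kappa]=[\kappa(\cdot/2)]. \tag{4.4}$$

For $\xi\in[-\pi,\pi]^d$, the explicit formula for $\hat\varphi$ shows that $|\hat\phi(\xi)|\ge c$, and that $|\hat\phi(\xi+2\pi k)|^2\le C|\xi|^2\prod_i(1+|k_i|)^{-2}$ if $k\ne0$. Hence

$$\sum_{k\ne0}|\hat\phi(\xi+2\pi k)|^2\,|\xi+2\pi k|^{1/2}\le C|\xi|^2. \tag{4.5}$$

### 4.2 The Minimal Support

In the next two lemmas, $s\le s_0$, where $s_0=s_0(m,d)\le1/4$ is sufficiently small.

**Lemma 8.** Every non-negative $s$-stable wavelet system of width $L$ satisfies $L\ge c\,s\,\Lambda(s)$.

*Proof.* Put $\delta:=s/L\le2s$. Let $\psi$ be an integer translate of a positive multiple of $\psi^1$ that has integral one and is supported in $[0,L+1]^d$. Write $\psi=2^d\sum_kb_k\varphi(2\cdot-k)$.

The B-splines that do not vanish on a mesh cell are linearly independent there. Therefore $b_k=0$ for $|k|>CL$, and $\sum_k|b_k|\le C\|\psi\|_{L^1}=C$. Since $\beta_\psi(\omega)=\sqrt{\Phi(\omega)}\sum_kb_ke^{-ik\cdot\omega}$, it follows that

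$$|\mathbf F_\psi(\xi)-\mathbf F_\psi(0)|\le CL|\xi|\le Cs\qquad\text{for }|\xi|\le2\delta.$$

The function $\psi^\circ$ is feasible in (4.1). By (4.2), $\mathbf F_\psi(0)=(1,y)$ with $|y|^2\le\Gamma$.

For $|\xi|\le2\delta$, write $\tilde{\mathbf a}(\xi)=(\alpha,\alpha')\in\mathbb C\times\mathbb C^r$. The two relations in (4.3) imply

$$1\le|\alpha|+C\delta|\alpha'|,\qquad|\alpha|\le(\sqrt\Gamma+Cs)|\alpha'|.$$

Consequently,

$$|\alpha'|^2\ge\frac{1-Cs}{\Gamma},\qquad|\alpha|^2\ge1-C\delta|\alpha'|^2. \tag{4.6}$$

We now test Lemma 7 with

$$h:=[\max(|\cdot|,\delta)^{2s}],\qquad f:=1/h.$$

Jensen's inequality and (4.5) give

$$\delta^{2s}\le h\le[\max(|\cdot|,\delta)^{1/2}]^{4s}\le1+Cs,$$

so $f$ is a weight.

If $|\xi|\ge2\delta$, then $Sh(\xi)=4^{-s}h(\xi)$ by (4.4). The Cauchy–Schwarz inequality yields $1=|\langle\mathbf a,\tilde{\mathbf a}\rangle|^2\le Sh\cdot Tf$. Hence $Tf(\xi)\ge4^sf(\xi)$ at these points.

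If $|\xi|\le2\delta$, then $h(\xi/2)\le\delta^{2s}+C\delta^2\le(1+C\delta)\delta^{2s}$ by (4.5). Together with (4.6), this gives

$$\begin{aligned}\frac{Tf(\xi)}{f(\xi)}\ge\delta^{2s}\,Tf(\xi)&\ge(1-C\delta)|\alpha|^2+(1-Cs)\delta^{2s}|\alpha'|^2\\&\ge1+\big((1-Cs)\delta^{2s}-C\delta\big)|\alpha'|^2\\&\ge1+(1-Cs)\frac{\delta^{2s}}\Gamma.\end{aligned}$$

In the last step we used $\delta^{1-2s}\le(2s)^{1-2s}\le Cs$.

By Lemma 7, the last expression must be smaller than $4^s$. Thus $\delta^{2s}\le(1+Cs)\Gamma s\ln4$. Raising this to the power $1/(2s)$ gives $s/L=\delta\le C/\Lambda(s)$. $\square$

Non-negativity has forced $\tilde{\mathbf a}$ away from $\mathbf a$ on a small ball of frequencies. In the following construction, (4.6) is nearly sharp at the origin, and $\tilde{\mathbf a}$ is very close to $\mathbf a$ outside such a ball.

**Lemma 9.** There is a non-negative wavelet system of width at most $Cs^{-1}\ln(1/s)\Lambda(s)$ that is $s'$-stable for all $s\le s'<m-1/2$.

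*Proof.* Let $v$ be a maximizer in (4.1). By (4.2), the functions $(\eta^e)^\circ$ form a basis of the mean-zero subspace of $\Pi$. After a fixed invertible linear change of $\eta^1,\dots,\eta^r$, we may assume that this basis is orthonormal and that $(\eta^1)^\circ=(v-1)/\sqrt\Gamma$. Put

$$\tau:=(1-s)\sqrt\Gamma,\qquad\zeta:=\varphi+\tau\eta^1,\qquad\text{so that}\qquad\zeta^\circ=s+(1-s)v\ge s.$$

Let $t:=s-s^3$, and define $\delta>0$ by

$$\delta^{2t}=\tau^2(4^t-1). \tag{4.7}$$

The right-hand side is $(1+O(s))\Gamma s\ln4$, and $1/(2t)=1/(2s)+O(s)$. Hence $c\Lambda(s)\le1/\delta\le C\Lambda(s)$, and in particular $\delta\le s^4$. We also set

$$R^2:=16(d+1)\ln(1/\delta),\qquad\sigma:=R/\delta,\qquad K:=R\sigma,\qquad\varepsilon:=\delta^{2d+1}.$$

Then $e^{-R^2/4}=\delta^{4d+4}$, $\sigma\le K\le\delta^{-2}$, and $K/\sigma^2=\delta$.

Let $G(x):=(2\pi\sigma^2)^{-d/2}e^{-|x|^2/(2\sigma^2)}$. The supports of $\varphi$ and of all $\eta^e$ lie in the ball $|x|\le C_1:=2m\sqrt d$. We define

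$$\psi^1:=\sum_{|k|\le K}G(k)\,\zeta(\cdot-k)+\varepsilon\tau\eta^1+\delta^{4d+3}\sum_{|k|\le K+2C_1}\varphi(\cdot-k). \tag{4.8}$$

We first check the sign. If $|x|\le K+C_1$ and $|x-k|\le C_1$, then $G(k)=(1+O(\delta))G(x)$. For $|x|\le K-C_1$, the first sum in (4.8) therefore equals

$$G(x)\big(\zeta^\circ(x)+O(\delta)\big)\ge\tfrac s2G(x).$$

On the ball $|x|\le C_1$ this is at least $cs\delta^{2d}$, which is more than twice the supremum of $|\varepsilon\tau\eta^1|$. For $K-C_1<|x|\le K+C_1$, the first sum is $O(e^{-R^2/2})$, while the last term equals $\delta^{4d+3}$. For larger $|x|$ only the last term remains.

Thus $\psi^1\ge0$, and $\psi^1$ has a positive lower bound on the supports of the $\eta^e$. For sufficiently large $M$, the functions

$$\psi^e:=\eta^e+M\psi^1,\qquad2\le e\le r,$$

are non-negative as well. All supports lie in a cube of side $CK\le C\delta^{-1}\ln(1/\delta)$, which is the asserted width.

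Next we compute $\tilde{\mathbf a}$. By Poisson summation,

$$\gamma(\xi):=\sum_{k\in\mathbb Z^d}G(k)e^{-ik\cdot\xi}=\sum_{l\in\mathbb Z^d}e^{-\sigma^2|\xi+2\pi l|^2/2}\ge0,$$

and $\gamma(\xi)\le Ce^{-R^2/2}$ for $|\xi|\ge\delta$. Moreover,

$$\sum_{|k|>K}G(k)\le e^{-R^2/4}\sum_kG(k)e^{|k|^2/(4\sigma^2)}\le C\delta^{4d+4},$$

and the coefficients of the last term in (4.8) sum to at most $C\delta^{2d+3}=C\varepsilon\delta^2$. It follows that

$$\mathbf F_{\psi^1}=X\sqrt\Phi\,\mathbf a+\tau Y\,\mathbf F_{\eta^1},\qquad X=\gamma+O(\varepsilon\delta^2),\qquad Y=\gamma+\varepsilon+O(\varepsilon\delta^2).$$

In particular $|X|\le\gamma+\varepsilon/2\le|Y|$, so $Y$ has no zeros and we have an admissible wavelet system. Also $|X/Y|\le C\delta^2$ for $|\xi|\ge\delta$.

Let $\mathbf u(\xi)\in\mathbf a(\xi)^\perp$ be determined by $\langle\mathbf F_{\eta^1},\mathbf u\rangle=1$ and $\langle\mathbf F_{\eta^e},\mathbf u\rangle=0$ for $e\ge2$. This vector depends smoothly on $\xi$ and is independent of $s$. By (4.2), $\mathbf u(0)$ is a unit vector with first entry zero. The solution of (4.3) is

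$$\tilde{\mathbf a}=\mathbf a-\bar\theta\,\mathbf u,\qquad\theta:=\frac{\sqrt\Phi\,X}{\tau Y}.$$

Writing $\tilde{\mathbf a}=(\alpha,\alpha')$ as before, we obtain

$$\begin{aligned}&|\tilde{\mathbf a}-\mathbf a|\le C\delta^2&&\text{if }|\xi|\ge\delta,\\&|\alpha|^2\le1+C\delta,\quad|\alpha'|^2\le\tau^{-2}+C\delta&&\text{if }|\xi|\le\delta.\end{aligned} \tag{4.9}$$

Finally, consider the weight $f:=[\max(|\cdot|,\delta)^{-2t}]$. It satisfies $c\le f\le\delta^{-2t}$, and $Sf\le4^tf$ by (4.4). For $|\xi|\ge\delta$, (4.9) gives

$$Tf(\xi)\le Sf(\xi)+C\delta^{2-2t}\le(4^t+C\delta)f(\xi).$$

For $|\xi|\le\delta$, (4.5) gives $f(\xi)\ge(1-C\delta^2)\delta^{-2t}$. The points $\xi/2+\pi e$ with $e\ne0$ have distance at least one from $2\pi\mathbb Z^d$, so $f\le1$ there. By (4.9) and (4.7),

$$Tf(\xi)\le(1+C\delta)\delta^{-2t}+\tau^{-2}+C\delta\le(4^t+C\delta)f(\xi).$$

Since $s-t=s^3$ and $\delta\le s^4$, we have $4^t+C\delta<4^s\le4^{s'}$. Lemma 7 now proves the assertion. $\square$

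We arrive at the second main result.

**Theorem 10.** For every $0<s<m-1/2$ there is a non-negative $s$-stable wavelet system. For $0<s\le s_0(m,d)$,

$$c\,s\,(\Gamma s\ln4)^{-1/(2s)}\le L_{\rm wav}(s)\le C\,\frac{\ln(1/s)}s\,(\Gamma s\ln4)^{-1/(2s)}.$$

In particular, $\displaystyle\lim_{s\to0}s\,L_{\rm wav}(s)^{2s}=\frac1{\Gamma\ln4}$.

*Proof.* The bounds are Lemmas 8 and 9. Lemma 9 at $s_0$ also gives existence for $s>s_0$. The limit follows because $s^{2s}$ and $(\ln(1/s))^{2s}$ tend to one. $\square$

**Remark 11.** The proof of Lemma 8 uses the sign and the width of $\psi^1$ only. The lower bound therefore applies to any single non-negative member of an $s$-stable family of $r$ compactly supported mother wavelets in $V_1$, even if the others oscillate.

## 5 Applications and Examples

For moderate values of $s$, very short supports suffice. Both examples below have finite filters for decomposition and for reconstruction, so both transforms have linear complexity.

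**Example 12** (Piecewise Constants and $H^{1/4}(0,1)$)**.** This is the space of the fractional obstacle problem in [6, Section 5]. Let $m=d=1$. Let $\psi^1$ and $\psi^2$ vanish outside $[0,2)$ and take the values

$$(5,0,1,0)\qquad\text{and}\qquad(5,0,0,1)$$

on its four consecutive subintervals of length $1/2$. We claim that the two generators of scale one, together with

$$2^{-js}\psi^e_{j,2k},\qquad j\ge1,\quad0\le k<2^{j-1},\quad e=1,2,$$

form a Riesz basis of $H^s(0,1)$ for $1/4\le s<1/2$.

The two vectors above, together with $(1,1,0,0)$ and $(0,0,1,1)$, form a basis of $\mathbb R^4$. The system is therefore admissible. The operator $Q_{j,j+1}^*$ maps $g\in V_j$ to the element of $V_{j+1}$ that has the same cell averages and is orthogonal to $W_j$. On each pair of cells it acts by

$$(x,y)\mapsto\big(-\tfrac y5,\ 2x+\tfrac y5,\ y,\ y\big).$$

The positive definite form $q(x,y):=40x^2+7xy+28y^2$ satisfies

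$$\tfrac12\Big(q\big(-\tfrac y5,\,2x+\tfrac y5\big)+q(y,y)\Big)=\tfrac75\,q(x,y)-\tfrac{12}{25}\,y^2.$$

The sum of $2^{-j}q$ over all pairs of cells is equivalent to the squared $L^2$-norm on $V_j$, uniformly in $j$. Hence $\|Q_{j,n}\|^2\lesssim(7/5)^{n-j}$. The equivalence (2.2), and with it Lemma 3, also holds for piecewise constants on $(0,1)$. The claim follows from $7/5<4^{1/4}$.

**Example 13** (Multilinear Wavelets and $H^1(\mathbb R^d)$)**.** Let $m=2$, and put

$$N(x):=(1-|x|)_+,\qquad B:=N+N(\cdot-1),\qquad w_t:=N(2\cdot-1)+tB.$$

For a univariate function $u=\sum_kc_kN(\cdot-k)+\sum_kd_kw_t(\cdot-k)$ we have

$$d_k=u(k+\tfrac12)-\tfrac12\big(u(k)+u(k+1)\big),\qquad c_k=u(k)-t(d_k+d_{k-1}).$$

The decomposition filter thus has the symbol $\tilde a_t(\omega)=1-2t\cos\omega\,(1-\cos\omega)$. Let $T_t$ be the transfer operator formed with $\tilde a_t$. The computation in Lemma 7, with $N$ in place of $\phi$, gives $\|Q_{j,n}\|^2\eqsim\|T_t^{n-j}1\|_\infty$. For $t>0$,

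$$T_t1(2\omega)=2(1+2t\cos^2\omega)^2+8t^2\cos^2\omega\le\rho_t:=2+8t+16t^2.$$

The value $t=-1/4$ gives a well-known oscillating wavelet from [5]. Its projections are uniformly bounded, because the weight $f(\omega)=4-3\cos\omega+\cos^2\omega$ satisfies

$$f(2\omega)-T_{-1/4}f(2\omega)=\tfrac12\cos^4\omega\,\sin^2\omega\ge0.$$

Now fix $0<t\le1/8$. Form the $2^d-1$ tensor-product wavelets from the pair $(N,w_t)$ in the first variable and the pair $(N,w_{-1/4})$ in all other variables. The projections are tensor products, so $\|Q_{j,n}\|^2\lesssim\rho_t^{\,n-j}$.

One of these wavelets, $\psi^*:=w_t\otimes N\otimes\dots\otimes N$, is non-negative. To each of the others we add $t^{-1}w_t\otimes B\otimes\dots\otimes B$. This function is a finite combination of translates of $\psi^*$, so the change of basis is invertible and leaves each $W_j$ unchanged. The new wavelets are non-negative, since $N,w_t\le t^{-1}w_t$ and $N,|w_{-1/4}|\le B$.

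By Lemma 3, we obtain non-negative mother wavelets, supported in $[-1,2]^d$, that are $s$-stable for $\log_4\rho_t<s<3/2$. Letting $t\to0$ shows that, for $m=2$,

$$L_{\rm wav}(s)\le3\qquad\text{for all }\tfrac12<s<\tfrac32\text{ and all }d.$$

In particular, $t=1/8$ gives $\rho_t=13/4<4$, and hence a non-negative Riesz basis of $H^1(\mathbb R^d)$.

## 6 Conclusion

In the dyadic spline spaces of order $m$, the norm equivalence in $H^s$, $0<s<m-1/2$, can be obtained without oscillating basis functions. The price is support size. As $s\to0$, it grows like $s^{-1/d}$ for position-dependent bases and faster than exponentially in $1/s$ for wavelet bases.

Several questions remain open. The two bounds in Theorem 10 differ by a factor of order $s^{-2}\ln(1/s)$. The Riesz constants of our bases are independent of the number of scales, but they depend on $s$, $m$ and $d$, and we have not optimized them. The wavelets of Lemma 9 have finite reconstruction filters, whereas their decomposition filters are in general only rational. Finally, our lower bounds concern a fixed spline generator, and shorter wavelets might exist if the generator were allowed to change with $s$.
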